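# Subspace Restricted Spectral Approximation Without the SVD: A Deterministic Algorithm and Exact Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{m\times r}$. Drineas, Kundu, Magdon-Ismail and Nambirajan compute the best rank-$k$ spectral approximation of $C$ within the range of $B$ in the time of an SVD of $C$, and ask whether $O(T_{svd(B)}+mnr)$ time suffices. We show that it does for every fixed relative error: a deterministic algorithm achieves the factor $1+\epsilon$ in time $O(T_{svd(B)}+mnr/\sqrt\epsilon)$. For exact solutions by arithmetic and small SVDs, the answer is no. We also determine the best factor achievable with $p$ rounds of products by $C$ and $C^T$. It is exactly $\sec\frac{\pi}{2p+2}$ for deterministic algorithms, and $\sec\frac{\pi}{4p+2}$ for randomized algorithms as $r/k\to\infty$.

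## 1 Introduction

Let $B$ have rank $r\le\min(m,n)$ and range $\mathcal B$, and let $1\le k<r$. We study the spectral norm problem

$$\mathrm{opt}_k(C)=\min_{\Gamma\in\mathbb R^{r\times n},\ \mathrm{rank}(\Gamma)\le k}\|C-B\Gamma\|.\tag{1}$$

Projecting $C$ onto $\mathcal B$ and truncating the SVD takes $O(T_{svd(B)}+mnr)$ time and loses a factor of at most $\sqrt2$ [2]. Building on Sou and Rantzer [3], Drineas et al. [1] solve (1) deterministically in time $O(T_{svd(C)}+mnr)$, and leave open whether the SVD of $C$ can be avoided. The best later bound we know is due to Kacham and Woodruff [4]. Their algorithm is randomized and achieves the factor $1+\epsilon$ in time

$$\tilde O\Big(\frac{k\,\mathrm{nnz}(C)}{\epsilon}+\frac{k(\mathrm{nnz}(B)+r^2)}{\epsilon^{3/2}}+\frac{(m+n)k^2}{\epsilon}+r^\omega\Big),$$

where $\tilde O$ hides logarithms of the dimensions, of $1/\epsilon$ and of $\sigma_1(C)/\sigma_{k+1}(C)$. For the problem without a subspace restriction, see [5, 6].

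We show that neither randomness nor these logarithms are needed. A *product* multiplies one vector by $C$ or $C^T$. A *round* is a batch of products chosen from the answers of earlier rounds. Let $C_{\mathcal N}$ be the component of $C$ orthogonal to $\mathcal B$.

**Theorem 1.** *Let $p\ge1$ and $0<\eta<1$. Algorithm 1 is deterministic, uses $p$ rounds of at most $r$ products, and runs in time*

$$O\big(T_{svd(B)}+p\,r\,\mathrm{nnz}(C)+(m+n)r^2(p+\log(1/\eta))\big).$$

*It returns $Z=B\Gamma$ of rank at most $k$, in factored form, with*

$$\|C-Z\|\le(1+\eta)\sec\Big(\frac{\pi}{2p+2}\Big)\mathrm{opt}_k(C).$$

*In particular, for $0<\epsilon\le\frac12$ the factor $1+\epsilon$ takes time $O(T_{svd(B)}+mnr/\sqrt\epsilon)$. If $\sigma_{k+1}(C)\ge(1+\gamma)\|C_{\mathcal N}\|$ with $0<\gamma\le1$, then $p=O(\gamma^{-1/2}\log(1/\epsilon))$ rounds suffice.*

This improves the running time of [4] whenever $r=O(k)$, and for dense $C$ whenever $r=O(k/\sqrt\epsilon)$. For larger $r$ their algorithm can be faster, but we prove that deterministic algorithms based on products cannot avoid the factor $r$. Section 2 shows that the secant is also optimal for every $p$.

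### 1.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\sigma_i$ for the $i$-th largest singular value (zero beyond the rank), and $P_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$. The columns of $Q$ are an orthonormal basis of $\mathcal B$, so $C_{\mathcal N}=(I-QQ^T)C$. A matrix is *feasible* if it has rank at most $k$ and columns in $\mathcal B$. As in [1], arithmetic is exact. An SVD of an $a\times b$ matrix costs $O(ab\min(a,b))$.

### 1.2 Matrix Background

1. The *dilation* of $C$ is $H=\begin{bmatrix}0&C\\C^T&0\end{bmatrix}$. Its nonzero eigenvalues are the nonzero numbers $\pm\sigma_i(C)$. We regard $\mathbb R^m$ and $\mathbb R^n$ as the *left* and *right sides* of $\mathbb R^{m+n}$. A product applies $H$ to a vector on one side.

2. The Jacobi elliptic functions of modulus $\kappa\in[0,1)$ satisfy $\mathrm{sn}^2+\mathrm{cn}^2=\kappa^2\mathrm{sn}^2+\mathrm{dn}^2=1$, $\mathrm{sn}'=\mathrm{cn}\,\mathrm{dn}$, and
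$$\mathrm{cn}\,u\ \mathrm{cn}\,v+\mathrm{dn}(u-v)\,\mathrm{sn}\,u\ \mathrm{sn}\,v=\mathrm{cn}(u-v).\tag{2}$$
On $[0,K]$, where $K$ is the quarter period, $\mathrm{sn}$ increases from 0 to 1. For $\kappa=0$ we have $\mathrm{sn}=\sin$ and $K=\pi/2$, and $K\to\infty$ as $\kappa\to1$ [7, Ch. 22]. Since $(\mathrm{artanh}\,\mathrm{sn})'=\mathrm{dn}/\mathrm{cn}\ge1$ and $(\mathrm{artanh}\,\kappa\,\mathrm{sn})'=\kappa\,\mathrm{cn}/\mathrm{dn}\le1$,
$$\mathrm{sn}\,u\ge\tanh u,\qquad \mathrm{dn}\,u\ge\mathrm{sech}\,u\qquad(0\le u\le K).\tag{3}$$

3. A matrix with $s=O((d+\log(1/\zeta))/\theta^2)$ rows of independent $N(0,1/s)$ entries preserves all lengths in a fixed $d$-dimensional subspace up to factors $1\pm\theta$, with probability at least $1-\zeta$ [8].

4. If $M$ is a standard Wishart matrix of fixed order with $N$ degrees of freedom, then $(M-NI)/\sqrt N$ converges in total variation to a nondegenerate Gaussian symmetric matrix as $N\to\infty$ [9]. Hence, for fixed symmetric $\Delta$, the total variation distance between $M$ and $M+\Delta$ tends to zero.

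5. The value of (1) is known [1, 3], [4, Corollary 5]. We use a nested form of this fact.

**Lemma 2.** *There is an orthonormal basis of $\mathcal B$ whose first $k$ vectors span a space $\mathcal W_k$ satisfying, for every $k\le r$,*
$$\|C-P_{\mathcal W_k}C\|=\mathrm{opt}_k(C)=\max\{\sigma_{k+1}(C),\|C_{\mathcal N}\|\}.$$

## 2 Main Result

For $0<\rho\le1$, call $(C,B,k)$ a *$\rho$-instance* if $\|C_{\mathcal N}\|\le\rho\,\mathrm{opt}_k(C)$. Every input is a 1-instance. Put $\delta=K/(p+1)$, and let $\kappa$ be the least modulus with $\mathrm{dn}\,\delta=\rho$. It exists by continuity: $\mathrm{dn}\,\delta=1$ at $\kappa=0$, and $\mathrm{dn}^2\delta\le1-\kappa^2\tanh^2\delta\to0$ as $\kappa\to1$. Define

$$\varphi_p(\rho)=1/\mathrm{sn}(p\delta)>1.$$

Taking $\kappa=0$ for the first formula, and using (3) for the second,

$$\varphi_p(1)=\sec\frac{\pi}{2p+2},\qquad \varphi_p(\rho)\le\coth\big(p\,\mathrm{arccosh}(1/\rho)\big)\quad(\rho<1).\tag{4}$$

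This function is the exact price of using only $p$ rounds. In the next two theorems, an algorithm knows $B$, accesses $C$ only through products, and outputs a feasible $Z$.

**Theorem 3.** *Fix $p,t\ge1$, $1\le k<r$, $0<\rho\le1$ and $0<\eta,\zeta<1$.*

*(a) A deterministic algorithm with $p$ rounds of at most $r$ products achieves the factor $\varphi_p(\rho)$ on every $\rho$-instance. It does not need to know $\rho$, and one ordered basis of $\mathcal B$ serves all $k$ at once.*

*(b) If $\min(m,n)\ge t+(p+2)r$, no deterministic algorithm with $p$ rounds and $t$ products achieves a smaller factor on all $\rho$-instances.*

*(c) A randomized algorithm with $p$ rounds of $O((pr+\log(1/\zeta))/\eta^2)$ products achieves the factor $(1+\eta)\varphi_{2p}(\rho)$ on every $\rho$-instance, with probability at least $1-\zeta$.*

*(d) There are $m,n$ such that every randomized algorithm with $p$ rounds and $t$ products, on some $\rho$-instance, beats the factor $(1-\eta)\varphi_{2p}(\rho)$ with probability at most $2k/(\eta r)$.*

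Thus, when $r\gg k$, randomness halves the number of rounds and does no more. With one round, the factor $\sqrt2$ of [2] is optimal for deterministic algorithms, while randomized algorithms approach $2/\sqrt3$.

The total number of products in Theorem 1 is also optimal up to a constant when $k\le r/2$.

**Theorem 4.** *Let $\epsilon\le1/264$ and $\min(m,n)\ge c\,r^2/\sqrt\epsilon$, for a suitable absolute constant $c$. Every deterministic algorithm with factor $1+\epsilon$ makes $\Omega((r-k)/\sqrt\epsilon)$ products on some input, however many rounds it uses.*

Finally, an exact solution cannot avoid an eigenproblem of full size.

**Theorem 5.** *Let $n\ge5$. No terminating program that uses finitely many real constants, arithmetic, comparisons, and roots of polynomials of degree less than $n$ solves (1) exactly for all inputs with $m=n$, $r=2$ and $k=1$.*

Such programs can compute any number of SVDs of matrices whose smaller dimension is below $n$, using characteristic polynomials, elimination and Gram–Schmidt.

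### 2.1 Construction Of The Approximation

We compress $C$ to a matrix of order $O(pr)$ and solve (1) for that matrix. The compression may miss the large singular values of $C_{\mathcal N}$ entirely, so it does not tell us $\mathrm{opt}_k(C)$. It nevertheless identifies a good subspace of $\mathcal B$.

#### 2.1.1 Compressing The Matrix

Run block bidiagonalization [10] from $V_0=Q$:

$$HV_j-V_{j-1}F_{j-1}=V_{j+1}F_j^T,\qquad 0\le j<p.\tag{5}$$

Here $V_{j+1}$ is an orthonormal basis for the range of the left-hand side, and the second term is absent for $j=0$. The *levels* $\mathcal L_j=\mathrm{range}(V_j)$ are mutually orthogonal and alternate between the two sides. Their dimensions $d_j\le r$ are nonincreasing, and empty levels are ignored.

Let $\mathcal U$ and $\mathcal V$ be the sums of the even and the odd levels, and put $\hat C=P_{\mathcal U}CP_{\mathcal V}$. Its dilation $\hat H$ is block tridiagonal, with zero diagonal and superdiagonal blocks $F_0,\dots,F_{p-1}$. We have $Q^T\hat C=Q^TC$ and $\hat C_{\mathcal N}=P_{\mathcal U}C_{\mathcal N}P_{\mathcal V}$. Compression does not increase singular values, so Lemma 2 gives

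$$\mathrm{opt}_k(\hat C)\le\mathrm{opt}_k(C).\tag{6}$$

The key step is a bound in the other direction.

**Lemma 6.** *If $Z$ has columns in $\mathcal B$ and rows in $\mathcal L_1$, then for every $0<\rho\le1$,*
$$\|C-Z\|\le\varphi_p(\rho)\max\big\{\|\hat C-Z\|,\ \|C_{\mathcal N}\|/\rho\big\}.$$

#### 2.1.2 Extracting The Subspace

For $\beta>0$, form the Schur complements

$$M_p=\beta I,\qquad M_j=\beta I-F_jM_{j+1}^{-1}F_j^T\quad(j=p-1,\dots,0).\tag{7}$$

Reject $\beta$ as soon as one of $M_p,\dots,M_1$ is not positive definite. Otherwise *accept* $\beta$ exactly when $M_0$ has at most $k$ nonpositive eigenvalues. This is a block tridiagonal version of the inertia argument in [1, 3].

**Lemma 7.** *The value $\beta$ is accepted if and only if $\beta>\mathrm{opt}_k(\hat C)$. In that case, let $Y$ hold orthonormal eigenvectors for the $k$ smallest eigenvalues of $M_0$, and let $\mathcal W=\mathrm{range}(QY)$. Then $\|\hat C-P_{\mathcal W}\hat C\|<\beta$.*

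#### 2.1.3 The Algorithm

**Algorithm 1. KrylovRestrictedApprox**$(C,B,k,p,\eta)$

*Output:* a feasible $Z$ satisfying Theorem 1.

1. Compute $Q$. Cost: $O(T_{svd(B)})$.
2. Compute $F_0,\dots,F_{p-1}$ by (5), and keep $Q^TC$ from the first round. Cost: $O(pr\,\mathrm{nnz}(C)+p(m+n)r^2)$.
3. Set $Y=\textbf{SelectSubspace}(F_0,\dots,F_{p-1},k,\eta)$. Cost: $O((m+n)r^2\log(2/\eta))$.
4. Return $Z=(QY)(Y^TQ^TC)$ and $\Gamma=(B^\dagger QY)(Y^TQ^TC)$ in factored form. Cost: $O((m+n)r^2)$.

**Algorithm 2. SelectSubspace**$(F_0,\dots,F_{p-1},k,\eta)$

*Output:* $Y\in\mathbb R^{r\times k}$ with orthonormal columns.

1. Set $b=\max\{\sigma_{k+1}(F_0),\|F_1\|,\dots,\|F_{p-1}\|\}$.
2. If $b=0$, return any such $Y$ whose range contains that of $F_0$.
3. Bisect $[b,3b]$ for $\lceil\log_2(2/\eta)\rceil$ steps, keeping the lower end rejected and the upper end accepted.
4. Return the $Y$ of Lemma 7 for the upper end.

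## 3 Proofs

### 3.1 Lemma 2

*Proof.* Let $\beta_k=\max\{\sigma_{k+1}(C),\|C_{\mathcal N}\|\}$. Both terms are lower bounds for (1). Put $A_k=CC^T-\beta_k^2I$. We construct spaces $\mathcal B^\perp=\mathcal X_r\subset\dots\subset\mathcal X_0$ with $\dim\mathcal X_k=m-k$, such that the quadratic form of $A_k$ is nonpositive on $\mathcal X_k$. Then $\mathcal W_k=\mathcal X_k^\perp$ proves the lemma.

The condition holds for $\mathcal X_r$. Given $\mathcal X=\mathcal X_{k+1}$, the form of $A=A_k\preceq A_{k+1}$ is nonpositive on $\mathcal X$. Let $\mathcal S$ be spanned by the eigenvectors of $A$ with nonpositive eigenvalues. Since $\dim\mathcal S\ge m-k$,

$$\dim\big(\mathcal S\cap(A\mathcal X)^\perp\big)\ge m-k-\dim A\mathcal X=1+\dim(\mathcal X\cap\ker A).$$

If a vector $x$ of this intersection lies in $\mathcal X$, then $x^TAx=0$, and $x\in\mathcal S$ forces $Ax=0$. So the intersection contains some $x\notin\mathcal X$. Take $\mathcal X_k=\mathcal X+\mathrm{span}(x)$. The cross terms vanish, so the form stays nonpositive. ∎

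### 3.2 Lemmas 6 and 7

We split a vector with two weight sequences whose squares sum to one. This is the idea of IMS localization [11], and trigonometric weights are used for tridiagonal operators in [12]. Elliptic weights make the bound sharp for every $\rho$.

*Proof of Lemma 6.* Write $\varphi=\varphi_p(\rho)$. For $0\le j\le p+1$ put $c_j=\mathrm{cn}(K-j\delta)$ and $s_j=\mathrm{sn}(K-j\delta)$. Then $(c_0,s_0)=(0,1)$, $(c_{p+1},s_{p+1})=(1,0)$ and $s_1=1/\varphi$. By (2), $c_jc_{j+1}+\rho s_js_{j+1}$ does not depend on $j$. Evaluating it at $j=0$ gives

$$c_jc_{j+1}+\rho\,s_js_{j+1}=\rho/\varphi,\qquad0\le j\le p.\tag{8}$$

Set $(c_{p+2},s_{p+2})=(1,0)$. For $j=p+1$ the left side of (8) is then $1\ge\rho/\varphi$.

Split the orthogonal complement of $\mathcal L_0+\dots+\mathcal L_p$ into its two sides, and name them $\mathcal L_{p+1}$ and $\mathcal L_{p+2}$ so that sides still alternate. The matrix $H$ exchanges sides, and $H\mathcal L_j\subseteq\mathcal L_{j-1}+\mathcal L_{j+1}$ for $j<p$. So $H$ is block tridiagonal with zero diagonal on these $p+3$ levels. The same holds for the dilation $H'$ of $C-Z$, because $Z$ only affects the blocks joining levels 0 and 1.

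The compression of $H'$ to levels $0,\dots,p$ is the dilation of $\hat C-Z$. Its compression to $\mathcal L_0^\perp$ is the dilation of $C_{\mathcal N}$. If $\beta$ is the maximum in the lemma, these have norms at most $\beta$ and $\rho\beta$.

Let $x=\sum_jx_j$, with $x_j\in\mathcal L_j$, be a unit vector maximizing $x^TH'x=2\sum_jx_j^TH'x_{j+1}$. Every summand is nonnegative, since otherwise negating all later components would increase the sum. Put $x'=\sum c_jx_j$, which is orthogonal to $\mathcal L_0$, and $x''=\sum s_jx_j$, which lies in levels $0,\dots,p$. By (8),

$$\frac\rho\varphi\|C-Z\|\le x'^TH'x'+\rho\,x''^TH'x''\le\rho\beta\big(\|x'\|^2+\|x''\|^2\big)=\rho\beta.\qquad∎$$

*Proof of Lemma 7.* Recurrence (7) is block elimination of $\beta I-\hat H$. Hence $M_p,\dots,M_1\succ0$ exactly when $\beta I-\hat H$ is positive definite on levels $1,\dots,p$, that is, when $\beta>\|\hat C_{\mathcal N}\|$. In that case Sylvester's law of inertia shows that the number of nonpositive eigenvalues of $M_0$ equals the number of singular values of $\hat C$ that are at least $\beta$. Lemma 2 gives the first claim.

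If $\beta$ is accepted, $M_0$ is positive definite on $\mathrm{range}(Y)^\perp$. The same elimination shows that $\beta I-\hat H$ is positive definite on the orthogonal complement of $\mathcal W$. The compression of $\hat H$ to this complement is the dilation of $(I-P_{\mathcal W})\hat C$. ∎

### 3.3 Proof of Theorem 1

*Proof.* The block $F_0$ is a compression of $\hat C$, and the other blocks are compressions of $\hat C_{\mathcal N}$ or its transpose. So $b\le\mathrm{opt}_k(\hat C)$. Subtracting the top $k$ singular components of $F_0$ is feasible. It leaves a sum of two block diagonal matrices of norm at most $b$, so $\mathrm{opt}_k(\hat C)\le2b$.

By Lemma 7, Algorithm 2 therefore gives $\|\hat C-P_{\mathcal W}\hat C\|\le(1+\eta)\mathrm{opt}_k(\hat C)$. When $b=0$, both sides vanish. The output $Z=P_{\mathcal W}C=P_{\mathcal W}\hat C$ has rows in $\mathcal L_1$. On a $\rho$-instance, (6) and Lemma 6 yield

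$$\|C-Z\|\le(1+\eta)\varphi_p(\rho)\,\mathrm{opt}_k(C).$$

Taking $\rho=1$ gives the secant bound. Since $\sec x\le1+x^2$ on $[0,1]$, the choices $p=\lceil3/\sqrt\epsilon\rceil$ and $\eta=\epsilon/3$ give the factor $1+\epsilon$. Under the gap assumption, take $\rho=1/(1+\gamma)$ and use (4) with $\mathrm{arccosh}(1+\gamma)\ge\sqrt\gamma$.

Computing $b$, or running one test (7), costs $O(\sum d_j^3)=O((m+n)r^2)$, because $d_j\le r$ and $\sum d_j\le m+n$. The remaining costs are listed in Algorithm 1. ∎

### 3.4 Proof of Theorem 3

#### 3.4.1 Proving (a)

Apply Lemma 2 to $\hat C$ and output $P_{\mathcal W_k}C$. The claim follows from (6) and Lemma 6. ∎

#### 3.4.2 Proving (b)

We first construct a matrix for which Lemma 6 is tight.

**Lemma 8.** *There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,p+1$, with zero diagonal, positive off-diagonal entries $a_0,\dots,a_p$, and norm $\varphi=\varphi_p(\rho)$. Deleting index $p+1$ leaves norm 1, and deleting index 0 leaves norm $\rho$.*

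*Proof.* The points $v_j=(c_j,s_j)$ are distinct and lie on the unit circle. For $1\le j\le p$, equation (8) shows that the line $\{(c,s):c_jc+\rho s_js=\rho/\varphi\}$ passes through $v_{j-1}$ and $v_{j+1}$. It also contains $(\rho c_j,s_j)/\varphi$, which is strictly inside the circle. Hence

$$(1-\theta_j)v_{j-1}+\theta_jv_{j+1}=(\rho c_j,s_j)/\varphi\quad\text{for some }0<\theta_j<1.$$

Set $\theta_0=1$ and $\theta_{p+1}=0$. Let $P$ be the stochastic matrix with $P_{j,j+1}=\theta_j$ and $P_{j,j-1}=1-\theta_j$. Using $s_1=1/\varphi$ and $c_p=\rho/\varphi$, we obtain three positive eigenvectors:

- the all-ones vector for $P$, with eigenvalue 1;
- $(s_0,\dots,s_p)$ for $P$ without index $p+1$, with eigenvalue $1/\varphi$;
- $(c_1,\dots,c_{p+1})$ for $P$ without index 0, with eigenvalue $\rho/\varphi$.

By Perron–Frobenius, these eigenvalues are the spectral radii. The choice $a_j=\varphi\sqrt{\theta_j(1-\theta_{j+1})}$ makes $J$ diagonally similar to $\varphi P$. ∎

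Let $V_0=Q,V_1,\dots,V_p$ be mutually orthogonal blocks of $r$ orthonormal columns on alternating sides. Let $z$ be a unit vector orthogonal to them, on the side opposite to $V_p$. For a unit vector $y\in\mathbb R^r$, define $C_y$ by its dilation

$$H_y=\sum_{j<p}a_j\big(V_jV_{j+1}^T+V_{j+1}V_j^T\big)+a_p\big(V_pyz^T+zy^TV_p^T\big).\tag{9}$$

This is an orthogonal sum of $J$, of $r-1$ copies of $J$ without its last index, and of a zero block. By interlacing, only one eigenvalue of $J$ exceeds 1. So $\sigma_{k+1}(C_y)=1$, $\|(C_y)_{\mathcal N}\|=\rho$ and $\mathrm{opt}_k(C_y)=1$.

The top left singular vector $u$ of $C_y$ projects onto $\mathcal B$ as a multiple of $Qy$. Thus every feasible $Z$ with range $\mathcal W$ satisfies

$$\|C_y-Z\|\ge\varphi\|(I-P_{\mathcal W})u\|\ge\varphi\sqrt{1-\|P_{\mathcal W}Qy\|^2}.\tag{10}$$

Now use a resisting oracle, in the manner of [13]. After seeing the queries of round $i$, choose $V_i$ orthogonal to all queries so far and to the earlier blocks. Answer using the terms $j<i$ of (9). When the algorithm outputs $Z$, choose $z$ orthogonal to all queries and blocks, and choose $y$ with $Qy\perp\mathcal W$. The dimension bound and $k<r$ permit these choices.

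The omitted terms of (9) annihilate the queries of round $i$, so all answers agree with $H_y$. By (10), the error is at least $\varphi$. ∎

#### 3.4.3 Proving (c)

We work with a sketch of the Krylov space, as in [14], and observe that $p$ rounds determine this sketch to depth $2p$. Let $\mathcal U,\mathcal V,\hat C$ refer to depth $2p$. Then $C\mathcal V\subseteq\mathcal U$, so $\hat C=CP_{\mathcal V}$, and $\mathcal V$ is the range of

$$R=[\,C^TQ,\ (C^TC)C^TQ,\ \dots,\ (C^TC)^{p-1}C^TQ\,].$$

Let $\theta=\eta/10$ and $\mu=(1+\theta)/(1-\theta)$. Draw Gaussian matrices $S_L,S_R$ as in item 3 of Section 1.2. With probability at least $1-\zeta$, they preserve lengths up to $1\pm\theta$ on $\mathcal U$ and $\mathcal V$ respectively.

Let $G=\mathrm{diag}(S_L^T,S_R^T)$. In $p$ rounds compute $H^jG$ and $H^jV_0$ for $j\le p$. Their inner products give $G^TH^jV_0$ for all $j\le2p$, and hence $S_RR$ and $S_LCR$. So we can form $D=S_LC\Phi$, where $\Phi=R(S_RR)^\dagger$. The matrix $\Phi$ inverts $S_R$ on $\mathcal V$ and vanishes on $(S_R\mathcal V)^\perp$. In particular, $\|\Phi\|\le1/(1-\theta)$.

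Solve (1) for the small pair $(D,S_LQ)$ by Lemma 2. Write the solution as $S_LQYX$ with $Y\in\mathbb R^{r\times k}$. If $Z_*$ is optimal for $\hat C$, then $S_LZ_*\Phi$ is a competitor, so

$$\|D-S_LQYX\|\le\|S_L(\hat C-Z_*)\Phi\|\le\mu\,\mathrm{opt}_k(C).$$

For $v\in\mathcal V$, the vector $(C-QYXS_R)v$ lies in $\mathcal U$. Therefore

$$\|(C-QYXS_R)v\|\le\frac{\|(D-S_LQYX)S_Rv\|}{1-\theta}\le\mu^2\,\mathrm{opt}_k(C)\,\|v\|.$$

With $\mathcal W=\mathrm{range}(QY)$, this gives $\|\hat C-P_{\mathcal W}\hat C\|\le\mu^2\mathrm{opt}_k(C)\le(1+\eta)\mathrm{opt}_k(C)$. Output $Z=P_{\mathcal W}C$, which is computable from $Q^TC$, and apply Lemma 6 at depth $2p$. ∎

#### 3.4.4 Proving (d)

Take the matrix (9) with $2p$ in place of $p$, in fixed coordinates, with $y$ uniform among the $r$ standard basis vectors. Append to $C_y$ diagonal blocks $\tau_0I_N,\dots,\tau_{2p}I_N$ with distinct $\tau_i\in(0,\rho)$, and keep the name $H_y$. The input is $H=OH_yO^T$, where $O$ is uniform among the side-preserving orthogonal maps that fix $V_0$. It is a $\rho$-instance with optimum 1, and (10) holds with $\varphi=\varphi_{2p}(\rho)$. By averaging, we may fix the algorithm's coins.

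*Step 1: the algorithm learns only moments.* This step is a version of the reduction to block Krylov methods in [15] that preserves the number of rounds.

Let $\Lambda_0=V_0$. In round $i$, the algorithm picks a block $X_i$ of $t$ left and $t$ right orthonormal vectors, orthogonal to $\Lambda_{i-1}$, such that its queries lie in the span of $[\Lambda_{i-1},X_i]$. We give it the whole list

$$\Lambda_i=[\Lambda_{i-1},\,X_i,\,H\Lambda_{i-1},\,HX_i],$$

which can only help it. Let $\tilde\Lambda_i=O^T\Lambda_i$ and $\tilde X_i=O^TX_i$.

Reveal $O$ gradually. Inductively, given $y$, $\Lambda_{i-1}$ and $\tilde\Lambda_{i-1}$, it is uniform among the side-preserving orthogonal maps sending $\tilde\Lambda_{i-1}$ to $\Lambda_{i-1}$. The block $X_i$ is already determined, so $\tilde X_i$ is a uniform frame on each side, orthogonal to $\tilde\Lambda_{i-1}$. Revealing $\tilde X_i$ determines $\tilde\Lambda_i$. Next, $\Lambda_i=O\tilde\Lambda_i$ is uniform among the extensions of $[\Lambda_{i-1},X_i]$ with the same sides and Gram matrix as $\tilde\Lambda_i$. Revealing it restores the inductive hypothesis.

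We may therefore generate all the $\tilde\Lambda_i$ first, and then generate the $\Lambda_i$ from their Gram matrices and fresh randomness. Obtain $\tilde X_i$ by applying Gram–Schmidt, against $\tilde\Lambda_{i-1}$, to fresh Gaussian vectors, $t$ on each side. Collect all these Gaussian vectors in $G=\mathrm{diag}(G_L,G_R)$. By induction, the columns of $\tilde\Lambda_i$ are combinations of the columns of $H_y^j[V_0,G]$ for $j\le i$, with coefficients determined by the moments

$$[V_0,G]^TH_y^j[V_0,G],\qquad0\le j\le2p.\tag{11}$$

These moments then determine every Gram matrix above. Given (11), the output is independent of $y$.

*Step 2: the moments hide $y$.* Condition on the rows of $G$ outside the appended blocks. For $j\le2p$, the matrix $H_y^jV_0$ does not depend on $y$ and vanishes on the appended blocks. So the moments involving $V_0$ are now fixed and do not depend on $y$.

Place the $N$ rows of $G_L$ and of $G_R$ belonging to block $i$ side by side, and let $M_i$ be the Gram matrix of the resulting $2pt$ columns. The $M_i$ are independent Wishart matrices. The appended blocks contribute to $G^TH_y^jG$ the diagonal blocks of $\sum_i\tau_i^jM_i$ when $j$ is even, and its off-diagonal blocks when $j$ is odd.

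The remaining rows contribute symmetric matrices with the same block pattern. The Vandermonde matrix $(\tau_i^j)$ is invertible, so this contribution can be absorbed by replacing each $M_i$ with $M_i+\Delta_i(y)$, where $\Delta_i(y)$ is symmetric and does not depend on $N$. Apply item 4 of Section 1.2, and remove the conditioning by dominated convergence. The laws of (11) for different $y$ are then at total variation distance $o(1)$ as $N\to\infty$.

*Step 3: conclusion.* By (10), an error below $(1-\eta)\varphi$ requires $\|P_{\mathcal W}Qy\|^2>\eta$. For fixed $\mathcal W$ this holds for at most $k/\eta$ of the $r$ choices of $y$. The success probability is thus at most $k/(\eta r)+o(1)$. Take $N$ large. ∎

### 3.5 Proof of Theorem 4

*Proof.* Let $\ell=\lfloor(264\epsilon)^{-1/2}\rfloor$, and suppose the algorithm makes $t\le\ell(r-k)/4096$ products. Put $N=t+12\ell$. Let $J_0$ be the symmetric tridiagonal matrix on indices $0,\dots,N$ with zero diagonal and off-diagonal entries $\sqrt2,1,\dots,1$. For $x=(\xi_0/\sqrt2,\xi_1,\dots,\xi_N)$ and $\xi_{N+1}=0$,

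$$2\|x\|^2-x^TJ_0x=\sum_{i=0}^N(\xi_{i+1}-\xi_i)^2=:\mathcal D(x).\tag{12}$$

Hence $H_0=I_r\otimes J_0$ has norm at most 2. Call $\mathbb R^r\otimes e_i$ level $i$, and regard the even levels as the left side.

*The oracle.* Maintain a side-preserving isometry $\iota$ from a subspace $\mathcal K$ of this model space into $\mathbb R^{m+n}$. Initially $\mathcal K$ consists of levels 0 and 1, and $\iota(y\otimes e_0)=Qy$. Write the $i$-th query as $\iota f_i+x_i'$, with $f_i\in\mathcal K$ and $x_i'\perp\iota\mathcal K$. Add $H_0f_i$ to $\mathcal K$, extend $\iota$ with range orthogonal to $x_1',\dots,x_i'$, and answer $\iota H_0f_i$.

At the end, extend $\iota$ to the whole model space in the same way. This needs $r(N+1)+t=O(r^2/\sqrt\epsilon)$ dimensions. The answers agree with $\iota(H_0+E)\iota^T$ for every $E$ that annihilates all the $f_i$.

*An unexplored direction.* Let $g_i$ be the part of $f_i$ on levels $1,\dots,N$, and let $S$ be the shift from each of these levels to the next. Put $\mathcal P_i=\mathrm{span}(g_1,\dots,g_i)$. By construction, $g_i=h+(S+S^T)g$ with $h$ in level 1 and $g\in\mathcal P_{i-1}$. So $\mathcal P_i$ lies in levels at most $i$, and $S^Tg_i=g+(S^T)^2g$. By induction, each $\mathcal P_i$ is invariant under the nilpotent matrix $S^T$. The projector $\Pi$ onto $\mathcal P_t$ therefore satisfies

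$$\mathrm{tr}(\Pi S^j)=\mathrm{tr}(\Pi(S^T)^j)=0\qquad(j\ge1).$$

For $j\in\mathbb Z$, let $w_j=\ell^{-1/2}\sum_{i=0}^{\ell-1}e_{j+2i}$, dropping indices outside $1,\dots,N$. On these indices, $\sum_jw_jw_j^T$ is Toeplitz with unit diagonal. Hence, with $y$ ranging over any orthonormal basis of $\mathbb R^r$,

$$\sum_y\sum_j\|\Pi(y\otimes w_j)\|^2=\mathrm{tr}\,\Pi\le t.$$

Choose the basis so that $r-k$ of its vectors have $Qy\perp\mathrm{range}(Z)$. Average over these vectors and over $j=1,3,\dots,2\ell-1$. This gives unit vectors $u=y\otimes w_j$ and $v=y\otimes w_{j+1}$ with $\|\Pi u\|,\|\Pi v\|\le1/64$.

*The input.* Put

$$\alpha=\frac1{8\ell^2},\qquad E_0=\alpha(uv^T+vu^T),\qquad E=(I-\Pi)E_0(I-\Pi).$$

Each $g_i$ lies on one side, so $\Pi$ preserves sides and $E$ is the dilation of a matrix of rank at most one. Also $Ef_i=0$ and $\|E-E_0\|\le\alpha/32$. Let $C$ have dilation $\iota(H_0+E)\iota^T$. Then $\sigma_{k+1}(C)\le\sigma_2(C)\le\|H_0\|\le2$.

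If $\xi_0=0$, then $\xi_i^2\le i\,\mathcal D(x)$. The vectors $w_j,w_{j+1}$ together occupy $2\ell$ indices below $4\ell$, so

$$2\alpha(w_j^Tx)(w_{j+1}^Tx)\le\alpha\cdot2\ell\cdot4\ell\,\mathcal D(x)=\mathcal D(x).$$

By (12), $H_0+E_0$ has norm at most 2 once level 0 is deleted. Thus $\mathrm{opt}_k(C)\le2+\alpha/32$.

Now let $\xi_i$ equal 1 for $i\le4\ell$, decrease linearly to 0 at $i=12\ell$, and vanish afterwards. Then $\mathcal D(x)=1/(8\ell)$, $\|x\|^2\le8\ell$ and $w_j^Tx=w_{j+1}^Tx=\sqrt\ell$. The vector $\iota(y\otimes x)$ is orthogonal to the range of $Z$, so its Rayleigh quotient gives

$$\|C-Z\|\ge2+\frac{2\alpha\ell-1/(8\ell)}{8\ell}-\frac\alpha{32}=2+\frac{3\alpha}{32}.$$

The approximation factor exceeds $1+\alpha/33=1+1/(264\ell^2)\ge1+\epsilon$. ∎

### 3.6 Proof of Theorem 5

We use an argument of Abel–Ruffini type. See [16] for such arguments in optimization.

*Proof.* Choose $\lambda_1>\dots>\lambda_n>0$ algebraically independent over the field generated by the program's constants. Adjoin to that field the coefficients of $\chi(x)=\prod_i(x-\lambda_i)$, and call the result $\mathbb F_0$. The Galois group of $\chi$ over $\mathbb F_0$ is the symmetric group $\mathfrak S_n$.

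Let $\pi_0,\dots,\pi_{n-1}$ be the orthonormal polynomials of the uniform measure on the $\lambda_i$. Let $A$ be the matrix of multiplication by $x$ in this basis. Its eigenvalues are the $\lambda_i$, with eigenvectors $u_i=(\pi_j(\lambda_i))_j$. Let $A=CC^T$ be its Cholesky factorization. The moments of the measure lie in $\mathbb F_0$, so $C$ and the coefficients of the $\pi_j$ arise from $\mathbb F_0$ by arithmetic and square roots.

Choose a rational $B$ whose range is so close to $\mathrm{span}(u_1,u_2)$ that $\|C_{\mathcal N}\|^2<\lambda_2$. By Lemma 2, an optimal $Z$ has error $\sqrt{\lambda_2}$. It therefore has a nonzero column $w$, and the form of $A-\lambda_2I$ is nonpositive on $w^\perp$. This forces $w^Tu_2=0$. Otherwise $w^\perp$ would contain a vector $u_1+cu_2$, on which the form is positive. So $\lambda_2$ is a root of the nonzero polynomial $\sum_jw_j\pi_j$, whose degree is less than $n$.

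If the program computes $Z$, the coefficients of this polynomial lie at the top of a tower $\mathbb F_0\subseteq\dots\subseteq\mathbb F_q$ of splitting fields of polynomials of degree less than $n$. Each step replaces the Galois group of $\chi$ by a normal subgroup of index at most $(n-1)!<n!/2$. For $n\ge5$, every nontrivial normal subgroup of $\mathfrak S_n$ or of the alternating group $\mathfrak A_n$ contains $\mathfrak A_n$. So the group always contains $\mathfrak A_n$, and $\chi$ is irreducible over $\mathbb F_q$. Then $\lambda_2$ has degree $n$ over $\mathbb F_q$, a contradiction. ∎

## 4 Discussion

The running time asked for in [1] is achievable deterministically for every fixed relative error. It is achievable up to a factor $\log(1/\epsilon)$ when $\sigma_{k+1}(C)$ exceeds $\|C_{\mathcal N}\|$ by a constant factor. Theorem 5 rules out exact solutions in its algebraic model, but says nothing about the cost of high accuracy.

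Conjecture 1 of [1] proposed that truncating the projection is nearly optimal whenever $\mathrm{opt}_k(C)$ is close to $\sigma_{k+1}(C)$. Moitra's example, reported in [4], shows that this fails. Theorem 3 supplies a replacement: the loss is controlled by the ratio $\|C_{\mathcal N}\|/\mathrm{opt}_k(C)$, and $\varphi_p$ gives its exact worst case.

Lemma 6 does not use the rank constraint, so it extends to the two-sided problem of [3]. Given $R\in\mathbb R^{n\times r'}$, enlarge $\mathcal L_1$ by the range of $R$ before continuing (5). The proof of the lemma is unchanged. Both $\|\hat C-B\Gamma R^T\|$ and $\|C_{\mathcal N}\|$ are at most $\|C-B\Gamma R^T\|$. Hence, under any constraint on $\Gamma$, a minimizer of $\|\hat C-B\Gamma R^T\|$ is within the factor $\sec\frac{\pi}{2p+2}$ of optimal for $C$.

Two questions remain. Our analysis assumes exact arithmetic, and we have not proved stability in floating point. Also, Theorems 3 and 4 concern access through products, so a deterministic algorithm that reads the entries of $C$ might have a better dependence on $\epsilon$.
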